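# Programming by Generic Rewards

Claude

*Autonomous unpublished manuscript*

### Learning programs with branches from one precise number per run

## Abstract

Programming by rewards (PBR) seeks to synthesize a decision function from the rewards of a black box. Its guarantees cover linear functions and concave rewards. Decision trees and discontinuous rewards were left open, and both are cryptographically hard in the worst case. We show that a tiny random perturbation of the constants removes this hardness, provided that rewards are measured precisely.

Take any hidden loop-free program built from linear tests and products. Suppose that each run reports one number, a weighted sum of the program's intermediate values, and that the weights have been randomly perturbed. We give a polynomial-time learner that predicts this number with polynomially many mistakes on *every* sequence of inputs. It knows only size bounds on the program, chooses no inputs, and reads polynomially many bits of each number.

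It follows that oblique decision forests of any depth with perturbed leaves are learnable in polynomial time under every input distribution. So are perturbed one-hidden-layer ReLU networks and perturbed leaky ReLU networks of constant depth. For PBR we obtain regret guarantees for trees, and for rewards computed by arbitrary Boolean circuits with perturbed gate costs.

Lattice reduction first recovers the program's trace up to an unknown change of coordinates. We then run the hidden program inside a semidefinite relaxation, without ever finding the right coordinates.

## 1 Introduction

A developer adds a tunable decision to a service, such as a batch size, and logs what each request cost. The right decision depends on the request through rules that nobody has written down. The cost jumps whenever a different branch of the service is taken. The developer cannot choose the requests and has only the log to learn from.

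Natarajan et al. [2020] formalized this task as *programming by rewards*. For linear decision functions and concave Lipschitz rewards, they proved average regret $O(T^{-1/4})$ after $T$ rounds. They asked for a guarantee for decision trees, and for assumptions under which PBR works when rewards are not continuous.

Some assumption is needed. A path-shaped tree with leaves in $\{0,1\}$ computes an intersection of halfspaces, which cannot be learned efficiently under lattice assumptions [Klivans and Sherstov 2009]. Earlier work avoids this obstacle in one of three ways:

1. **Assume convexity**, which excludes branches [Saha et al. 2021].
2. **Choose the inputs**, and locate the branch conditions by search [Kwek and Pitt 1998; Chen et al. 2021].
3. **Assume a benign input distribution**, usually Gaussian [Ge et al. 2019; Awasthi et al. 2021; Diakonikolas et al. 2026].

We instead make an assumption about the program's *constants*. The hard instances rely on exact coincidences, such as many leaves returning the same value. A random perturbation destroys these coincidences, and we show that efficient learning is then possible on arbitrary inputs.

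For one tree with distinct constant leaves this is easy, because the output names the leaf. A sum of trees or a circuit has exponentially many behaviors, and the learner may never see the same output twice. Our result covers these cases.

The price is precision. For a program of size $s$ with small integer values, we read about $s^2\log s$ bits of each reward. The result therefore concerns deterministic, precisely evaluated rewards and does not apply to noisy timings.

Our contributions are as follows:

1. We define *metered functions*, which include oblique forests and the additive costs of circuits (Sections 2 and 3).
2. We show that any program can be learned from an unknown linear image of its trace (Theorem 1).
3. We learn metered functions with perturbed weights in polynomial time, on adversarial inputs (Theorem 2).
4. We derive guarantees for PBR with trees, for PBR with discontinuous rewards, and for neural networks (Corollaries 1–3).

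**Paper Organization.** Section 2 states the problem and Section 3 shows what it covers. Section 4 gives the algorithms and Section 5 their consequences. Section 6 discusses related work and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Programs and traces

**Definition 1 (Programs).** A program has an input $\mathbf x\in\{0,1\}^p$ and integer variables $z_0,z_1,\dots$, with $z_0=1$ and $(z_1,\dots,z_p)=\mathbf x$. Each later variable is set by one statement:

$$
\textbf{test: } z_j=\mathbb 1[u_j>0]\qquad\text{or}\qquad \textbf{product: } z_j=u_j\,v_j .
$$

Here $u_j,v_j$ are linear forms in $z_0,\dots,z_{j-1}$ with integer coefficients. The vector $\mathbf z(\mathbf x)$ of all variables is the *trace*.

We use three parameters.

- The *size* $s$ bounds the number of variables other than $z_0$.
- The *magnitude* $W\ge2$ bounds the sum of the absolute coefficients of each form. It also bounds the absolute value of each variable and form on every input.
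- The *depth* $D\le s$ is the largest depth of a variable. The constant and the inputs have depth 0, and any other variable is one deeper than the deepest variable it reads.

A program is *Boolean* if it has no tests and all its variables take values in $\{0,1\}$. Numerical features are written in binary, so each feature is a linear form in the input.

### 2.2 Metered functions

**Definition 2 (Metered functions).** Given a program, let $\psi_1,\psi_2,\dots$ be at most $s$ integer linear forms in its variables, subject to the same bound $W$. Suppose that every variable, as a function of $\mathbf x$, is a linear combination of $1,x_1,\dots,x_p$ and the $\psi_i$. Then

$$
f(\mathbf x)=\sum_i c_i\,\psi_i(\mathbf x),\qquad |c_i|\le W,
$$

is a *metered function* with real weights $\mathbf c$. The weights are *$\sigma$-smoothed* if they are independent and each has density at most $1/\sigma$.

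For example, one may start from arbitrary weights and add independent uniform noise from an interval of length $\sigma$. Our bounds depend on $\log(1/\sigma)$, so this noise may be exponentially small.

### 2.3 The learning problem

In round $t$ an adversary presents $\mathbf x_t$ and the learner predicts $\hat y_t$. The learner then receives $y_t$ with $|y_t-f(\mathbf x_t)|\le2^{-L}$. The round is a *mistake* if $|\hat y_t-f(\mathbf x_t)|>\epsilon$.

The learner knows the numerical parameters, but not the program, the forms $\psi_i$ or the weights. The adversary may know everything. A polynomial mistake bound yields a polynomial PAC learner for every input distribution [Littlestone 1989].

## 3 Forests and Black Boxes as Metered Functions

An *oblique forest* is a sum of binary decision trees. Internal nodes test linear inequalities in the features, with arbitrary real coefficients. Leaves return affine functions of the features. These are the trees of Natarajan et al. [2020], with an intercept at each leaf.

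**Lemma 1.** *An oblique forest with $n$ nodes on $p$ input bits is a metered function whose weights are the coefficients at its leaves. It has $s=O(np)$, and $\log W$ is polynomial in $n$, $p$ and the logarithm of a bound on those coefficients.*

The black box of PBR provides a second family of examples.

**Example 1 (Additive costs).** Let the black box be any circuit of two-input gates that reads a context and a decision. Let the reward be a number computed by the circuit, minus a cost for each gate that outputs 1. Up to negations, every such gate is a product: $ab$, $a(1-b)$, $(1-a)(1-b)$ or $(a-b)^2$. So the reward is a metered function of a Boolean program, with one form $\psi_i$ per gate.

Similarly, take a loop-free program whose conditions are linear in the inputs and in the outcomes of earlier branches. If each branch has its own cost, then the total cost is a metered function.

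## 4 Learning Algorithms

**Notation.** Vector norms are Euclidean unless marked. For a quadratic form $q(\mathbf z)=\mathbf z^{\mathsf T}Q\mathbf z$ and a symmetric matrix $N$, write $N[q]=\langle Q,N\rangle$. We make constants and linear forms quadratic by multiplying them by $z_0$. Throughout, $\sigma,\delta,\epsilon\le1/2$ and $R\ge1$.

### 4.1 Intuition behind the algorithms

If the weights are generic, then the observed numbers satisfy a small integer relation only when the traces do. Lattice reduction finds these relations. We can therefore write each new trace in a basis of earlier traces, although we have seen none of them.

We do not try to recover the individual variables. On arbitrary inputs the data need not even determine them. We use instead the fact that each statement implies a quadratic equation, namely $z_j^2=z_j$ or $z_j=u_jv_j$. Every matrix in the span of the observed outer products satisfies all these equations, in any coordinates. Intersecting this span with the positive semidefinite cone gives a tractable relaxation of the set of traces.

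The equations do not say which way a test goes. We prove that one fixed linear objective over the relaxation settles all tests correctly, on all inputs. That objective is unknown, but each wrong prediction gives a hyperplane separating it from our current guess.

### 4.2 From numbers to coordinates

Call $\mathbf c$ *$(H,\tau)$-generic* if $|\langle\mathbf c,\mathbf k\rangle|\ge\tau$ for every nonzero integer vector $\mathbf k$ with $\|\mathbf k\|_\infty\le H$. Write $\mathbf g(\mathbf x)=(1,\mathbf x,\boldsymbol\psi(\mathbf x))$.

**Lemma 2.** *With probability at least $1-\delta$, $\sigma$-smoothed weights are $(H,\tau)$-generic for $\tau=\sigma\delta/(2(2H+1)^s)$.*

**Lemma 3.** *There is an $H=(sW)^{O(s)}$ with the following property. Suppose that $\mathbf c$ is $(H,\tau)$-generic, $\tau\le1$, and observations have error at most $\tau/(2H)$. We are given observed runs whose vectors $\mathbf g$ are linearly independent, and one further run $(\mathbf x,y)$. Then we can decide in polynomial time whether $\mathbf g(\mathbf x)$ lies in their span. If it does, we obtain its coordinates exactly, and they are at most $H$ in absolute value.*

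The second stage needs only the following kind of information.

**Definition 3 (Views).** Let $f=\langle\bar{\mathbf c},\mathbf z\rangle$ with $\|\bar{\mathbf c}\|\le R$. Vectors $\boldsymbol\phi_t\in\mathbb Q^k$ are *$(R,\eta)$-views* of the runs $\mathbf x_t$ if:

1. $\|\boldsymbol\phi_t\|\le R$, and $\boldsymbol\phi_t$ begins with $(1,\mathbf x_t,y_t)$, where $|y_t-f(\mathbf x_t)|\le\eta$.
2. There is one matrix $Z$ of operator norm at most $R$, which copies the coordinates $(1,\mathbf x)$, such that $\|Z\boldsymbol\phi_t-\mathbf z(\mathbf x_t)\|\le\eta$ for all $t$.

The learner is not given $Z$.

### 4.3 Running a program inside a relaxation

The *relations* of a program are $z_j^2-z_j$ for each input and test, and $z_j-u_jv_j$ for each product. For a Boolean program we include $z_j^2-z_j$ for all $j$. Every relation vanishes on every trace.

**Lemma 4.** *Let $\kappa\ge(18sW^3)^{D+1}$. Every program has a quadratic form $E$, whose absolute coefficients sum to at most $\kappa$, with the following property. Let $N\succeq0$ satisfy $N_{00}=1$ and $|N[q]|\le\beta$ for all relations $q$. Then for every input $\mathbf x$, with trace $\bar{\mathbf z}$,*

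$$
\sum_j\big|N[z_j]-\bar z_j\big|\;\le\;N[E]-E(\bar{\mathbf z})+\kappa\sum_{j=1}^pN[(z_j-x_j)^2]+\kappa\beta .
$$

*For a Boolean program we may take $E=0$.*

The bound is linear in the errors. This is essential: losing a square root at each statement would make the required precision exponential in the depth.

### 4.4 Learning from views

Set $\rho=\epsilon/(100\kappa^2R^3)$ and $\gamma=\epsilon/(8R)$. The learner stores some views $\boldsymbol\phi_{(1)},\boldsymbol\phi_{(2)},\dots$. They define the following sets of symmetric $k\times k$ matrices:

$$
\mathcal S=\Big\{\sum_i\lambda_i\boldsymbol\phi_{(i)}\boldsymbol\phi_{(i)}^{\mathsf T}+\rho U:\ \|\boldsymbol\lambda\|^2+\|U\|_F^2\le1\Big\},
$$

$$
\mathcal K_a=\{M\in a\mathcal S:\ M\succeq0,\ M_{00}=1\},\qquad a\in\{1,2\}.
$$

The ellipsoid $\mathcal S$ is a bounded substitute for the span that tolerates small errors. Let $P_{\mathbf x}(M)=\kappa\sum_{j=1}^pM[(\phi_j-x_j)^2]$.

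**Algorithm 1: Learning from views**

1. Start the ellipsoid method on the Frobenius ball of radius $2\kappa R^2$. Let $C$ denote its current center.
2. **For** $t=1,2,\dots$:
   1. Observe $\mathbf x_t$ and put $J(M)=\langle C,M\rangle+P_{\mathbf x_t}(M)$.
   2. Find $M\in\mathcal K_2$ with $J(M)\le\min_{\mathcal K_1}J+\gamma$. This step may fail only if $\mathcal K_1$ is empty.
   3. Predict $\hat y_t=M[\phi_{p+1}]$, or 0 if no $M$ was found.
   4. **If** $|\hat y_t-y_t|>\epsilon$, obtain $\boldsymbol\phi_t$ and *update*:
      - If $\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}\notin\mathcal S$, store $\boldsymbol\phi_t$.
      - Otherwise, cut with $\{C':\langle C'-C,\ M-\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}\rangle\ge0\}$.

**Theorem 1.** *Let $\Lambda=\log(kR\kappa/\epsilon)$. There is an $n_0=O(k^2\Lambda)$ such that the following holds for $(R,\eta)$-views with $\eta\le\rho/\sqrt{n_0}$.*

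1. *Algorithm 1 updates at most $O(k^4\Lambda)$ times.*
2. *For a Boolean program, a variant declines to predict at most $n_0$ times, and all its predictions are within $\epsilon$ of $f$. It needs a view only when it declines.*

*Each round takes time polynomial in $k$, $\Lambda$ and the bit length of the views.*

**Remark 1 (Many counters).** This stage need not use high precision. Suppose that a run reports a vector $A\mathbf z$, where $A$ is unknown and has full column rank. Suppose also that $\|A\|$, $1/\sigma_{\min}(A)$ and $W$ are polynomial, and that $D$ is constant. Then the reports give views with polynomial $R$ and $\kappa$. Theorem 1 then tolerates inverse-polynomial errors and needs no smoothing.

### 4.5 Learning metered functions

Combining Lemma 3 with Algorithm 1 gives our main result.

**Theorem 2.** *There are a deterministic learner and a precision*

$$
L=O\Big(s^2\log(sW)+\log\frac1{\sigma\delta\epsilon}\Big)
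$$

*such that the following holds with probability at least $1-\delta$ over $\sigma$-smoothed weights. For every metered function with these weights and every sequence of inputs, the learner makes at most*

$$
B=O\big(s^5\log(sW)+s^4\log(1/\epsilon)\big)
$$

*mistakes, and each round takes time polynomial in $L$. For Boolean programs, a variant makes no mistakes and declines to predict at most*

$$
B_0=O\big(s^3\log(sW)+s^2\log(1/\epsilon)\big)
$$

*times.*

The program may depend on the weights, because the only random event used is that the weights are generic.

**Remark 2 (The assumptions).** Without smoothing, Lemma 1 would give a learner for intersections of halfspaces. The same problem returns if measurement errors are large enough to cancel the perturbation. If only a circuit's output is metered, the task is to learn general circuits, which is cryptographically hard [Kearns and Valiant 1994].

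## 5 Guarantees for PBR

In this section the learner sees a context $\mathbf x_t$, makes a decision $a_t$, and receives only its reward. Contexts are adversarial, and rewards have the precision of Theorem 2. All statements hold with probability at least $1-\delta$ over the smoothing.

### 5.1 Trees and forests

We first take the two rewards used in the synthetic experiments of Natarajan et al. [2020].

**Corollary 1.** *Let $f^*$ be an oblique forest with $\sigma$-smoothed leaf coefficients and a known bound on $|f^*|$. Let the reward be $-|a-f^*(\mathbf x)|$ or $-(a-f^*(\mathbf x))^2$. Call a round bad if $|a_t-f^*(\mathbf x_t)|>\epsilon$. There are polynomial-time learners with the following guarantees.*

1. *With one reward per round, the expected number of bad rounds among the first $T$ is at most $2\sqrt{BT}$.*
2. *If a second reward may be requested for the same context, there are at most $B$ bad rounds and at most $B$ such requests in total.*

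No margin or general-position condition is placed on the splits, and the trees may have any depth.

### 5.2 Discontinuous rewards

Now let the reward itself be computed by a hidden program, as in Example 1.

**Corollary 2.** *Let $r(\mathbf x,a)$ be a metered function with $\sigma$-smoothed weights, and let $\mathcal A$ be a finite set of decisions. Call a round bad if $r(\mathbf x_t,a_t)<\max_{a\in\mathcal A}r(\mathbf x_t,a)-2\epsilon$. There are learners that use one reward and $|\mathcal A|\cdot\mathrm{poly}(L)$ time per round, with the following guarantees.*

1. *For a Boolean program, at most $B_0$ rounds are ever bad.*
2. *In general, the expected number of bad rounds among the first $T$ is at most $2\sqrt{|\mathcal A|BT}$.*

The comparison is with the best decision for each context, and hence with every decision function. In part 1 the number of bad rounds depends neither on $T$ nor on $|\mathcal A|$.

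### 5.3 Neural networks

**Corollary 3.** *Fix a number $h$ of hidden layers and a rational slope $\lambda\in[0,1)$, with $\lambda>0$ if $h>1$. Consider fully connected networks with activation $\max(u,\lambda u)$, integer features and a linear output. Let all weights and biases be $\sigma$-smoothed and at most $W$ in absolute value. These networks are learnable on every input sequence, with mistake bound, precision and time per round polynomial in the network size, the input length and $\log(W/(\sigma\delta\epsilon))$.*

## 6 Related Work

**Learning trees and networks.** The positive results cited in the introduction use convexity, chosen inputs or distributional assumptions. Several tolerate noise, which our scalar result does not. Kocaoglu et al. [2014] learn sparse polynomials with perturbed coefficients from uniform examples, in time exponential in the sparsity. We know of no earlier polynomial-time learner for smoothed forests or networks on arbitrary inputs.

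**Hardness.** Even axis-parallel trees are hard to learn under subexponential LWE [Vardi 2026]. Daniely et al. [2023] prove hardness for smoothed ReLU networks. Their networks apply a ReLU at the output, which hides the intermediate values, so their results are consistent with Corollary 3.

**Lattice methods.** Our first stage adapts the orthogonal lattice attack of Nguyen and Stern [1999] on hidden subset sums. Coron and Gini [2020] complete that attack using the equations $z^2=z$, and recover the hidden bits when these are random. Collecting quadratic equations from examples goes back at least to Patarin [1995]. Lattice reduction has also solved noiseless regression problems [Gamarnik et al. 2021; Song et al. 2021]. Our hidden variables are arbitrary and highly dependent. The new step is to predict them on unseen inputs without recovering them.

**Learning from intermediate values.** Complex programs become learnable when a teacher shows their individual steps [Rivest and Sloan 1988; Joshi et al. 2025]. Theorem 1 shows that an unknown linear mixture of the steps is enough. It uses the moment relaxation of Lasserre [2001] and the ellipsoid method as an online learner [Maass and Turán 1994]. The variant that may decline is a KWIK learner in the sense of Li et al. [2008].

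## 7 Conclusion and Future Work

A precise reward with generic weights reveals enough about a hidden program to predict it efficiently. This gives polynomial-time guarantees for PBR with trees and with discontinuous rewards, without any assumption on the contexts.

Three questions remain. First, Theorem 2 uses one very precise number per run, while Remark 1 uses many coarse ones, and we do not know the best tradeoff. Second, our predictor solves a semidefinite program, and it would be useful to extract a small if-then-else program from it. Third, we do not handle black boxes that use hidden randomness.

## A Proofs

We use three standard facts.

**(F1)** Given a basis of an integer lattice of rank $n$, the LLL algorithm runs in polynomial time and finds a nonzero vector at most $2^{(n-1)/2}$ times as long as the shortest one [Lenstra et al. 1982].

**(F2)** Start the ellipsoid method from a ball of radius $R_0$ in dimension $K$. Suppose that every cut passes through the current center and retains a fixed ball of radius $r_0$ inside the initial ball. Then there are at most $O(K^2\log(R_0/r_0))$ cuts, and polynomial precision suffices [Grötschel et al. 1988].

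**(F3)** On integer vectors in $[-V,V]^n$, every linear test agrees with one whose coefficients are integers of size $(nV)^{O(n)}$. To see this, require the form to be at least 1 on positive points and at most 0 on the others. Then apply Cramer's rule to a basic solution.

### A.1 Proof of Lemma 1

By (F3), write the condition at each internal node $v$ as $u_v>0$, where $u_v$ is an integer form in the input bits. Choose an integer $V\ge\max|u_v|$.

We define, from the roots down, a form $g_v$ that indicates whether node $v$ is reached. At a root, $g_v=1$. At an internal node, introduce the test

$$
z_v=\mathbb 1[u_v-V(1-g_v)>0],
$$

which equals $g_v\cdot\mathbb 1[u_v>0]$. The two children of $v$ get the forms $z_v$ and $g_v-z_v$.

For each leaf $\ell$ and feature $\xi$, introduce the product $g_\ell\,\xi$. Let the forms $\psi_i$ be all the $g_\ell$ and all these products. The forest is their weighted sum, with the leaf coefficients as weights. Each $z_v$ is the sum of $g_\ell$ over the leaves below its first child, so Definition 2 holds. The bounds on $s$ and $W$ follow from the construction. ∎

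### A.2 Proof of Lemma 2

Fix $\mathbf k\ne0$ and an index $i$ with $|k_i|\ge1$. Conditioned on the other weights, $|\langle\mathbf c,\mathbf k\rangle|<\tau$ has probability at most $2\tau/\sigma$. There are at most $(2H+1)^s$ choices of $\mathbf k$, so a union bound completes the proof. ∎

### A.3 Proof of Lemma 3

Set

$$
n=2s+2,\quad N_1=(nW)^n,\quad N_2=3n2^nN_1,\quad H=4nN_2W,\quad \Gamma=\lceil H/\tau\rceil .
$$

There are at most $n$ runs, including the new one. For run $i$, let $Y_i$ be the integer nearest to $\Gamma y_i$. Then $|Y_i-\Gamma f(\mathbf x_i)|\le2$. Apply (F1) to the lattice generated by the rows

$$
\big(\mathbf e_i,\ \Gamma\cdot(1,\mathbf x_i),\ Y_i\big),
$$

where $\mathbf e_i$ is the $i$th unit vector.

Suppose that the vectors $\mathbf g(\mathbf x_i)$ are dependent. By Cramer's rule they have an integer relation with coefficients at most $N_1$. The corresponding lattice vector has zero middle part and length at most $\sqrt nN_1+2nN_1\le3nN_1$. So LLL returns a vector of length at most $N_2$.

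Conversely, take any nonzero lattice vector of length at most $N_2$, with coefficients $m_i$. Then $|m_i|\le N_2$. The middle part is zero because $\Gamma>N_2$. Put $\mathbf k=\sum_im_i\boldsymbol\psi(\mathbf x_i)$. We have $\|\mathbf k\|_\infty\le nN_2W\le H$ and

$$
\Gamma\,|\langle\mathbf c,\mathbf k\rangle|\le N_2+2nN_2<H\le\Gamma\tau .
$$

Genericity forces $\mathbf k=0$, and hence $\sum_im_i\mathbf g(\mathbf x_i)=0$.

The earlier vectors are independent, so the new one has a nonzero coefficient in this relation. Dividing by that coefficient gives its coordinates, which are at most $N_2\le H$. ∎

### A.4 Proof of Lemma 4

Fix $\mathbf x$ and $N$. Define

$$
e_j=z_j-\bar z_jz_0,\qquad d_j=|N[e_j]|+N[e_j^2].
$$

For a form $u$, let $\bar u$ be its value on the trace and let $e_u=u-\bar uz_0$.

When considering a statement, let $d$ be the largest $d_i$ among the variables it reads. Since $N\succeq0$, its forms satisfy

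$$
|N[e_u]|\le Wd,\qquad N[e_u^2]\le W^2d. \tag{1}
$$

If $z_j^2-z_j$ is a relation, then checking the cases $\bar z_j=0$ and $\bar z_j=1$ gives

$$
\big|N[e_j^2]-(1-2\bar z_j)N[e_j]\big|\le\beta. \tag{2}
$$

In that case $d_j\le2N[e_j^2]+\beta$ and $d_j\le2|N[e_j]|+\beta$.

For each variable $j\ge1$ we now choose a quadratic form $q_j$ such that $\Delta_j=N[q_j]-q_j(\bar{\mathbf z})$ satisfies

$$
d_j\le\Delta_j+9W^3(d+\beta). \tag{3}
$$

**Inputs.** Take $q_j=2(z_j-x_j)^2$ and $d=0$. Then (3) follows from (2).

**Tests.** Let $w=2u_j-1$ and take $q_j=-4z_jw$. The value $\bar w$ is odd, so $1\le|\bar w|\le3W$. It is positive exactly when $\bar z_j=1$. Expanding,

$$
\Delta_j/4=-\bar wN[e_j]-\bar z_jN[e_w]-N[e_je_w].
$$

By (2), the first term satisfies

$$
-\bar wN[e_j]=|\bar w|(1-2\bar z_j)N[e_j]\ge N[e_j^2]-3W\beta .
$$

Since $e_w=2e_{u_j}$, inequality (1) gives $|N[e_w]|\le2Wd$ and

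$$
|N[e_je_w]|\le\tfrac12N[e_j^2]+\tfrac12N[e_w^2]\le\tfrac12N[e_j^2]+2W^2d .
$$

Therefore $2N[e_j^2]\le\Delta_j+12W\beta+(8W+8W^2)d$. Together with $d_j\le2N[e_j^2]+\beta$ and $W\ge2$, this proves (3).

**Products.** Write $u=u_j$ and $v=v_j$. By the relation $z_j-uv$, the number $N[e_j]$ is within $\beta$ of

$$
\bar uN[e_v]+\bar vN[e_u]+N[e_ue_v].
$$

By (1) and Cauchy–Schwarz, $|N[e_j]|\le3W^2d+\beta$. Take $q_j=z_j^2$, so that $\Delta_j=2\bar z_jN[e_j]+N[e_j^2]$. Then

$$
d_j\le\Delta_j+(1+2W)(3W^2d+\beta),
$$

which proves (3). In a Boolean program, take $q_j=0$ instead. Then (2) gives $d_j\le6W^2d+3\beta$, and (3) again holds.

**Summing over the program.** Let $\theta=18sW^3$. Put $\omega_j=\theta^{D-\mathrm{depth}(j)}$ and $S=\sum_{j\ge1}\omega_jd_j$.

A statement reads only variables of smaller depth, so its value of $d$ satisfies $\omega_jd\le S/\theta$. Multiplying (3) by $\omega_j$ and summing gives

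$$
S\le\sum_j\omega_j\Delta_j+\tfrac12S+\tfrac12\theta^{D+1}\beta .
$$

Hence

$$
\sum_j|N[e_j]|\le S\le2\sum_j\omega_j\Delta_j+\kappa\beta .
$$

Define $E=2\sum_{j>p}\omega_jq_j$. It does not depend on $\mathbf x$, and it is zero for Boolean programs. Its absolute coefficients sum to at most $24sW\theta^D\le\kappa$. The input terms contribute $4\theta^D\sum_{j\le p}N[e_j^2]\le\kappa\sum_{j\le p}N[e_j^2]$. This proves the lemma. ∎

### A.5 Proof of Theorem 1

**Few views are stored.** Regard symmetric matrices as vectors in dimension $K\le k^2$, and let $\mathbf m_i$ be the stored outer products. Then

$$
\mathcal S=\{\mathbf m:\mathbf m^{\mathsf T}\Sigma^{-1}\mathbf m\le1\},\qquad \Sigma=\rho^2I+\sum_i\mathbf m_i\mathbf m_i^{\mathsf T}.
$$

Storing a matrix outside $\mathcal S$ more than doubles $\det\Sigma$. After $n$ views have been stored, we therefore have $2^n\le(1+nR^4/\rho^2)^K$. This gives $n\le n_0=O(k^2\Lambda)$.

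**The relaxation nearly satisfies the relations.** Let $Q$ be symmetric with $\|Q\|_F\le\kappa$. If $\boldsymbol\phi$ is a view of a run with trace $\bar{\mathbf z}$, then

$$
\big|(Z\boldsymbol\phi)^{\mathsf T}Q(Z\boldsymbol\phi)-\bar{\mathbf z}^{\mathsf T}Q\bar{\mathbf z}\big|\le3\kappa R^2\eta. \tag{4}
$$

Take $M\in\mathcal K_2$ and set $N=ZMZ^{\mathsf T}$. Then $N\succeq0$ and $N_{00}=1$. In the representation of $M$ we have $\|\boldsymbol\lambda\|_1\le2\sqrt{n_0}$ and $\|U\|_F\le2$.

Every relation $q$ has Frobenius norm at most $1+W^2\le\kappa$ and vanishes on traces. By (4),

$$
|N[q]|\le6\sqrt{n_0}\,\kappa R^2\eta+2\rho\kappa R^2\le\beta,\qquad\text{where }\ \beta:=8\kappa R^2\rho .
$$

Next consider the linear form $\phi_{p+1}-\langle\bar{\mathbf c},Z\boldsymbol\phi\rangle$. It has norm at most $2R^2$, and absolute value at most $2R\eta$ on each view. The same calculation gives

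$$
\Big|M[\phi_{p+1}]-\sum_j\bar c_jN[z_j]\Big|\le4\sqrt{n_0}\,R\eta+4R^2\rho\le\beta .
$$

Let $C^*=Z^{\mathsf T}EZ$, where we identify $E$ with its matrix. Then $\|C^*\|_F\le\kappa R^2$. Because $Z$ copies $(1,\mathbf x)$, Lemma 4 yields, for every input $\mathbf x$,

$$
\big|M[\phi_{p+1}]-f(\mathbf x)\big|\le\beta+R\Big(\langle C^*,M\rangle-E(\mathbf z(\mathbf x))+P_{\mathbf x}(M)+\kappa\beta\Big). \tag{5}
$$

**Few cuts are made.** Consider a round with a cut, and write $\Phi=\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}$. Then $\Phi\in\mathcal K_1$ and $P_{\mathbf x_t}(\Phi)=0$. So a matrix $M$ was found, and

$$
\langle C,M-\Phi\rangle+P_{\mathbf x_t}(M)\le\gamma=\frac{\epsilon}{8R}. \tag{6}
$$

We also have $|\hat y_t-y_t|>\epsilon$ and $\beta+\eta\le\epsilon/2$. The bracket in (5) is therefore at least $\epsilon/(2R)$.

By the choice of $\rho$, we have $\kappa\beta=0.08\,\epsilon/R$ and $3\kappa R^2\eta\le0.03\,\epsilon/R$. Applying (4) with $Q=E$ gives

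$$
\langle C^*,M-\Phi\rangle+P_{\mathbf x_t}(M)\ge0.39\,\epsilon/R. \tag{7}
$$

Subtracting (6) from (7) shows that $\langle C^*-C,M-\Phi\rangle\ge\epsilon/(4R)$.

Since $\|M-\Phi\|_F\le5\sqrt{n_0}R^2$, every cut retains the ball of radius $\epsilon/(20\sqrt{n_0}R^3)$ around $C^*$. This ball is the same in all rounds, even though $\mathcal S$ grows. By (F2) there are $O(k^4\Lambda)$ cuts, which proves part 1.

**Boolean programs.** Fix $C=0$. Predict if a matrix $M$ with $P_{\mathbf x_t}(M)\le\gamma$ is found, and decline otherwise.

Since $E=0$, inequality (5) bounds the error of any prediction by $\beta+R(\gamma+\kappa\beta)\le\epsilon$. If the learner declines, then $\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}\notin\mathcal S$, since otherwise the minimum over $\mathcal K_1$ would be zero. The learner then stores $\boldsymbol\phi_t$, and this happens at most $n_0$ times.

**Running time.** The set $\mathcal K_2$ is bounded and has a polynomial-time separation oracle. Suppose that $M^*$ minimizes $J$ over $\mathcal K_1$, and consider $(M^*+\zeta I)/(1+\zeta)$ for a small $\zeta>0$.

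Every symmetric matrix with $M_{00}=1$ within distance $\zeta/2$ of this point is positive semidefinite. Because $\mathcal S$ contains the ball of radius $\rho$, these matrices also lie in $2\mathcal S$ and have objective at most $J(M^*)+\gamma$, for a suitable $\zeta$ of polynomial bit length.

Run a second ellipsoid method in the hyperplane $M_{00}=1$, cutting on $J$ at feasible points. By (F2), after polynomially many steps the best feasible point it has visited is the required $M$. ∎

### A.6 Proof of Theorem 2

Take $H$ from Lemma 3 and condition on the event of Lemma 2. Maintain a list of runs whose vectors $\mathbf g$ are linearly independent.

Whenever a view of $(\mathbf x,y)$ is needed, apply Lemma 3. If $\mathbf g(\mathbf x)$ is outside the current span, append the run to the list. Let $\boldsymbol\alpha$ be the coordinates of $\mathbf g(\mathbf x)$ in the list, padded with zeros to length $2s+1$. Return

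$$
\boldsymbol\phi=(1,\mathbf x,y,\boldsymbol\alpha).
$$

Fix any finite horizon, and let $\mathbf x_{(1)},\mathbf x_{(2)},\dots$ be the list at its end. Appending runs does not change earlier coordinates. By Definition 2, the trace is a linear function of $\mathbf g$. So every returned vector satisfies

$$
\mathbf z(\mathbf x)=\sum_i\alpha_i\,\mathbf z(\mathbf x_{(i)}).
$$

This identity defines a single matrix $Z$ for the whole horizon, with the rows for $(1,\mathbf x)$ chosen to copy those coordinates. The returned vectors are thus $(R,2^{-L})$-views, with $k\le3s+3$ and $R=(sW)^{O(s)}$. We may also take $\kappa=(sW)^{O(s)}$.

Apply Theorem 1 with accuracy $\epsilon/2$. Then $\Lambda=O(s\log(sW)+\log(1/\epsilon))$. The stated $L$ makes $2^{-L}$ small enough for both Theorem 1 and Lemma 3, because

$$
\log(H/\tau)=O\Big(s^2\log(sW)+\log\frac1{\sigma\delta}\Big).
$$

Every mistake causes an update, and there are at most $B$ updates. Part 2 of Theorem 1 gives the bound $B_0$. ∎

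### A.7 Proof of Corollary 1

By Lemma 1, Theorem 2 applies to $f^*$. Let $Y\ge|f^*|$ be the known bound. For either reward, the decision $a=Y+1$ reveals $f^*(\mathbf x)$ to essentially the precision of the reward.

For part 1, explore with probability $\pi$ in each round, by playing $Y+1$ and passing the revealed value to the predictor. Otherwise, play the prediction. The context is fixed before the coin is tossed. So each round in which the prediction is wrong causes an update with probability $\pi$, and the expected number of such rounds is at most $B/\pi$. The expected number of bad rounds is at most $\pi T+B/\pi$. Take $\pi=\min(1,\sqrt{B/T})$.

For part 2, always play the prediction. If the reward indicates an error above $3\epsilon/4$, request the reward of $Y+1$. At the given precision, every bad round leads to a request, and every request leads to an update. ∎

### A.8 Proof of Corollary 2

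For part 1, ask the Boolean variant for a prediction at $(\mathbf x_t,a)$ for every $a\in\mathcal A$. If it declines on some $a$, play that decision and pass it the reward. This happens at most $B_0$ times. Otherwise all predictions are within $\epsilon$, so the decision with the largest prediction is within $2\epsilon$ of the best.

For part 2, explore with probability $\pi$, by playing a uniformly random decision and passing its reward to the predictor. Otherwise, play the decision with the largest prediction. A round in which any prediction is wrong causes an update with probability at least $\pi/|\mathcal A|$. The expected number of bad rounds is therefore at most $\pi T+|\mathcal A|B/\pi$. Take $\pi=\min(1,\sqrt{|\mathcal A|B/T})$. ∎

### A.9 Proof of Corollary 3

**The program.** Write $\lambda=a/b$ with integers $0\le a<b$. For each hidden unit $j$, let $\mu_j=b$ if its pre-activation is positive, and $\mu_j=a$ otherwise. The unit outputs $\mu_j/b$ times its pre-activation.

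A *path* starts at a feature or a bias and passes through consecutive layers. Its *value* is the feature, or 1 for a bias, multiplied by the $\mu_j$ of the units on it. There are polynomially many paths.

Each pre-activation is a real affine form in the values of the paths ending in the previous layer. By (F3), its sign is given by an integer test of polynomial bit length. These tests and the path values form a program of polynomial size, with $\log W$ polynomial.

Let the $\psi_i$ be the values of the paths that reach the output. The network computes $\sum_ic_i\psi_i$. Here $c_i$ is the product of the parameters along the path, divided by a power of $b$ that is at most $b^h$.

**The weights are generic.** The $c_i$ are multiples of distinct multilinear monomials, of degree between 1 and $h+1$.

Let $P$ be a multilinear polynomial of degree $e$ in the parameters, with a degree-$e$ coefficient of absolute value at least $\nu$. We claim that

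$$
\Pr\big[|P|<\nu\zeta^e\big]\le2e\zeta/\sigma\qquad\text{for all }\zeta>0 .
$$

Write $P=wP_1+P_0$, where $w$ is a variable of that monomial. If $|P_1|\ge\nu\zeta^{e-1}$, then the conditional probability over $w$ is at most $2\zeta/\sigma$. Induction on $e$ proves the claim.

Apply the claim to each $P=\langle\mathbf c,\mathbf k\rangle$, with $\nu=b^{-h}$, and take a union bound. This replaces Lemma 2, with $\log(1/\tau)$ still polynomial.

**The trace has a view.** For $h=1$, the paths that start at hidden biases have values $\mu_j$. Every test is an affine function of its $\mu_j$, so Definition 2 holds and the proof of Theorem 2 applies.

For $h>1$ we have $a>0$. Since $\mu_j$ takes two nonzero values, $1/\mu_j$ is an affine function of $\mu_j$. Take a path from the bias of unit $j$ to the output, and divide its value by the multipliers of the later units. This gives $\mu_j$.

By downward induction on the layers, each $\mu_j$ is a polynomial in $\boldsymbol\psi$ of degree bounded in terms of $h$. Hence, for a constant $e$, the whole trace is a linear function of $\mathbf g^{\otimes e}$. Both vectors are integral with polynomial bit length, so by Cramer's rule this linear function can be chosen with polynomial bit length.

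Lemma 3 does not use the spanning condition of Definition 2, so it still provides the coordinates $\boldsymbol\alpha$. The vectors $(1,\mathbf x,y,\boldsymbol\alpha^{\otimes e})$ are then views of polynomial dimension, with $\log R$ polynomial. Theorem 1 completes the proof. ∎
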